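# When Can Infinitary Formulas Be Replaced by Finite Rules?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregates in answer set programming can be understood as infinitary propositional formulas. We determine when such formulas can be replaced, in every context, by finite rules with auxiliary atoms. The results concern sets of formulas over a countable signature whose here-and-there models form a Borel set, a class that includes all countable sets of countable formulas. A replacement exists exactly when every reduct is equivalent to a set of finite formulas. If, in addition, the here-and-there models are given by an arithmetical formula, a finite replacement program with variables can be computed. We then prove a dichotomy: copies of any member of the class that cannot be replaced, together with finite disjunctive rules, express every member of the class. The same dichotomy decides whether the atoms introduced by conservative extensions can always be introduced by countable iterations of countable definitions.

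## 1 Introduction

Stable models were first defined for programs whose rules are finite (Gelfond and Lifschitz 1988). When variables range over an infinite domain, rules with aggregates are not of this kind, and their meaning is explained by infinitary formulas (Truszczynski 2012; Gebser et al. 2015). Sometimes the infinite connectives are only a convenience. In any program, the rule

$$\texttt{q :- \#count\{X:p(X)\} = 0}\tag{1}$$

can be replaced by `a :- p(X)` and `q :- not a`, where `a` is a new atom. The rule

$$\texttt{q :- \#count\{X:p(X)\} != 1}\tag{2}$$

behaves differently. We will see that no set of finite rules can replace (2) in all contexts. Moreover, copies of (2), together with finite nondisjunctive rules, can replace *every* countable infinitary formula.

Harrison and Lifschitz (2016) supplied the means to reason about new atoms in this setting. They defined infinitary stable models with extensional atoms and proved that infinitary definitions, including recursive ones, are conservative. Their theorem suggests two questions. How much of the infinitary language can be eliminated by introducing new atoms? And does every conservative extension amount to a series of definitions?

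We answer both questions for *theories*, that is, sets of formulas over a countable signature whose here-and-there models form a Borel set. Call a theory *compact* if each of its reducts is equivalent to a set of finite formulas.

- A theory can be replaced by finite rules iff it is compact (Section 4). For arithmetically defined theories, a single algorithm produces a finite replacement program with variables whenever any replacement by finite rules exists (Section 6).
- Adding copies of a theory to finite disjunctive rules either adds no expressive power or gives the power of all theories (Section 7).
- In the language of finite nondisjunctive rules and copies of a theory, conservative extensions reduce to countable iterations of countable definitions iff that theory is compact (Section 8).
- For an arithmetically defined theory, the existence of stable models in this language is a $\Sigma^1_1$ problem if the theory is compact, and is $\Sigma^1_2$-complete otherwise (Section 9).

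Over a finite signature every theory is compact. In that case Cabalar and Ferraris (2007) showed how to turn theories into programs, Eiter et al. (2004) related the elimination of disjunction to closure under intersection, and Alviano et al. (2015) gave translations of recursive aggregates. The nearest analogue of our dichotomy is due to Alviano and Faber (2013): under the FLP semantics, any single nonconvex aggregate raises the complexity of finite programs to the second level of the polynomial hierarchy.

Over infinite domains, programs with finite rules stay at the first level of the analytical hierarchy (Marek et al. 1994; Eiter and Gottlob 1997), whereas circumscription reaches the second (Schlipf 1987). Those results concern particular languages, while ours locate the boundary for arbitrary theories. Heuer and Wernhard (2024) prove a Beth theorem for logic programs, but it addresses a different question, namely strong equivalence in a restricted vocabulary.

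## 2 Review: Infinitary Formulas and Borel Sets

Formulas over a signature $\sigma$ are built from atoms by forming conjunctions $\mathcal H^\land$ and disjunctions $\mathcal H^\lor$ of sets of formulas, and implications, with finite nesting depth (Truszczynski 2012). We write $\bot$ for $\emptyset^\lor$ and $\neg F$ for $F\to\bot$. A formula is *countable* if all its conjunctions and disjunctions are countable. Interpretations are subsets of $\sigma$.

The *reduct* $F^T$ is obtained by replacing the atoms and implications that $T$ does not satisfy with $\bot$. For a set $\Gamma$ of formulas, let

$$\Gamma[T]=\{H\subseteq T: H\models\Gamma^T\}.$$

The pairs $(H,T)$ with $H\in\Gamma[T]$ are the *here-and-there models* of $\Gamma$. The family $\Gamma[T]$ contains $T$ if $T\models\Gamma$, and is empty otherwise.

A model $I$ of $\Gamma$ is *stable* if $\Gamma[I]=\{I\}$. For a set $\tau$ of atoms, it is *$\tau$-stable* if $I$ is the only $J\in\Gamma[I]$ with $I\setminus J\subseteq\tau$ (Harrison and Lifschitz 2016).

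A *rule* is an implication whose body is a countable conjunction of literals $p$, $\neg p$, $\neg\neg p$, and whose head is a finite disjunction of atoms. It is *finite* if its body is finite, and *nondisjunctive* if its head has at most one atom. A *program* is a countable set of rules. An *$\omega$-rule* is a rule

$$\bigwedge_{n\in\mathbb N}r_n\to q\tag{3}$$

in which all atoms are distinct.

A set $J$ is *$I$-closed* under a rule if it satisfies the rule when the literals that begin with negation are evaluated in $I$. For a program $\Delta$ and $J\subseteq I$, we have $J\in\Delta[I]$ iff both $I$ and $J$ are $I$-closed under $\Delta$.

For countable $\sigma$, the space $2^\sigma$ of interpretations is compact in the product topology. A sequence $H_n$ converges to $H$ if each atom eventually has the same value in $H_n$ as in $H$. In products of such spaces, projections of Borel sets are called *analytic*, and their complements *coanalytic*. A set is $\mathbf\Delta^1_2$ if both it and its complement are projections of coanalytic sets. We use three classical facts (Kechris 1995; Moschovakis 2009).

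- *Normal form.* Every analytic set $\mathcal S\subseteq X$ is the projection of a closed subset of $X\times\mathbb N^{\mathbb N}$. From a $\Sigma^1_1$ formula defining $\mathcal S$, in particular from an arithmetical one, we can compute a list of basic open sets whose union is the complement of such a closed set.
- *Suslin's theorem.* A set that is both analytic and coanalytic is Borel.
- *Kondô's theorem.* Every coanalytic relation includes a function with coanalytic graph and the same domain.

A *theory* is a set of formulas over a countable signature whose here-and-there models form a Borel set. By induction on formulas, every countable set of countable formulas is a theory. A countable union of theories is a theory.

*Example.* Let $\mathcal X$ be a Borel family of subsets of $P=\{p_0,p_1,\dots\}$. Following Ferraris (2005), the rule "$q$ if the true atoms of $P$ form a member of $\mathcal X$" is represented by

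$$\Big(\bigwedge_{X\subseteq P,\ X\notin\mathcal X}\big(X^\land\to(P\setminus X)^\lor\big)\Big)\to q.\tag{4}$$

Rules (1) and (2) have this form. Let $\Gamma$ consist of (4), and let $T\models\Gamma$. If $T\cap P\notin\mathcal X$ then $\Gamma[T]$ contains all subsets of $T$. Otherwise

$$\Gamma[T]=\{H\subseteq T: q\in H\text{ or }H\cap P\notin\mathcal X\}.\tag{5}$$

So $\Gamma$ is a theory, although (4) need not be countable.

## 3 Translations

Let $\Gamma$ be a theory over $\sigma$, and let $\Delta$ be a theory over $\sigma\cup\tau$, where $\tau$ is a set of *auxiliary* atoms disjoint from $\sigma$. We call $\Delta$ a *translation* of $\Gamma$ if, for every set $\Theta$ of formulas without auxiliary atoms, $I\mapsto I\setminus\tau$ is a bijection from the stable models of $\Delta\cup\Theta$ to those of $\Gamma\cup\Theta$.

We call $\Delta$ a *weak translation* if this map takes the former set onto the latter, not necessarily injectively, whenever $\Theta$ consists of facts and rules $p\to q$ over $\sigma$. For finite programs, similar notions and their model-theoretic characterizations are studied by Bomanson et al. (2020) and Aguado et al. (2019).

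An *expansion* of $T\subseteq\sigma$ is a $\tau$-stable model $I$ of $\Delta$ with $I\cap\sigma=T$. We write $\Delta[I]_\sigma$ for $\{J\cap\sigma:J\in\Delta[I]\}$.

**Proposition 1.** *$\Delta$ is a translation of $\Gamma$ iff, for all $T\subseteq\sigma$,*

(T1) *$T$ has exactly one expansion if $T\models\Gamma$, and none otherwise;*

(T2) *if $I$ is an expansion of $T$ then $\Gamma[T]=\Delta[I]_\sigma$.*

*If $\Delta$ is a weak translation and $T\models\Gamma$, then $T$ has an expansion, and $\Gamma[T]$ is the intersection of the families $\Delta[I]_\sigma$ over all expansions $I$ of $T$.*

*Proof.* Assume (T1) and (T2). The restriction of a stable model of $\Delta\cup\Theta$ to $\sigma\cup\tau$ is $\tau$-stable for $\Delta$, because removing auxiliary atoms does not affect $\Theta$. So every such model has the form $I'=T'\cup I$, where $T'$ is a model of $\Gamma\cup\Theta$ without auxiliary atoms and $I$ is the expansion of $T'\cap\sigma$. For any $I'$ of this form, (T2) gives

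$$(\Gamma\cup\Theta)[T']=\{J\setminus\tau:J\in(\Delta\cup\Theta)[I']\}.$$

By $\tau$-stability, the only $J$ here with $J\setminus\tau=T'$ is $I'$. Hence $I'$ is stable iff $T'$ is.

For the other claims we use the contexts of Lifschitz et al. (2001). For $H\subseteq T$, let $\Theta_{H,T}$ consist of the atoms of $H$ and the rules $p\to q$ for $p,q\in T\setminus H$. Then $\Theta_{H,T}[T]=\{H,T\}$.

The stable models of $\Delta\cup\Theta_{T,T}$ with $\sigma$-part $T$ are the expansions of $T$, and $T$ is stable for $\Gamma\cup\Theta_{T,T}$ iff $T\models\Gamma$. This gives (T1) for translations and the existence of an expansion for weak translations.

Now let $T\models\Gamma$ and $H\subsetneq T$. The stable models of $\Delta\cup\Theta_{H,T}$ with $\sigma$-part $T$ are the expansions $I$ of $T$ with $H\notin\Delta[I]_\sigma$. Also, $T$ is stable for $\Gamma\cup\Theta_{H,T}$ iff $H\notin\Gamma[T]$. This gives the formula for $\Gamma[T]$, and with it (T2). ∎

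**Proposition 2.** *A translation of a translation of $\Gamma$ is a translation of $\Gamma$. If $\Delta_i$ is a translation of $\Gamma_i$ for countably many $i$, and the sets of auxiliary atoms are disjoint from each other and from the signatures of all $\Gamma_i$, then $\bigcup\Delta_i$ is a translation of $\bigcup\Gamma_i$.*

*Proof.* The first claim follows by composing bijections. For the second, once the nonauxiliary atoms are fixed, the theories $\Delta_i$ constrain disjoint sets of atoms. So expansions, and the witnesses $J$ in (T2), are chosen independently for each $i$. ∎

**Lemma 1.** *Let $\Delta$ be a program in which no auxiliary atom is negated and no head contains two auxiliary atoms. For $H\subseteq T\subseteq\sigma$, let $L(H,T)$ be the least $V\subseteq\tau$ such that $H\cup V$ is $T$-closed under the rules with an auxiliary atom in the head. Suppose that $L(H,T)\subseteq L(T,T)$ always holds. Suppose also that, whenever $H=T$ or $T\models\Gamma$,*

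$$H\cup L(H,T)\text{ is $T$-closed under }\Delta\quad\text{iff}\quad H\in\Gamma[T].$$

*Then $\Delta$ is a translation of $\Gamma$.*

*Proof.* If $H\cup V$ is $T$-closed under $\Delta$, then $L(H,T)\subseteq V$. The set $H\cup L(H,T)$ is then $T$-closed too, since the remaining rules contain auxiliary atoms only in their bodies. Thus the only possible expansion of $T$ is $T\cup L(T,T)$, and the hypotheses give (T1) and (T2). ∎

## 4 Elimination Theorem

A theory $\Gamma$ is *compact* if every family $\Gamma[T]$ is topologically closed. Equivalently, every reduct of $\Gamma$ is equivalent to a set of finite formulas. A theory is *intersection-closed* if every $\Gamma[T]$ is closed under intersections of nonempty subfamilies.

***Elimination Theorem.*** *Let $\Gamma$ be a theory.*

(a) *$\Gamma$ has a translation consisting of finite rules iff it is compact.*

(b) *$\Gamma$ has a translation consisting of finite nondisjunctive rules iff it is compact and intersection-closed.*

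(c) *$\Gamma$ has a translation that is a nondisjunctive program iff it is intersection-closed.*

(d) *$\Gamma$ always has a translation that is a program.*

*The conditions in (a)–(c) are necessary even for weak translations.*

*Example (continued).* Suppose that $\mathcal X$ is given by one of the conditions $|X|\ge k$, $|X|\le k$, $|X|=k$, where $k\in\mathbb N$. If $T\cap P\in\mathcal X$, the subsets of $T\cap P$ outside $\mathcal X$ form a closed family that is also closed under subsets. By (5), the theory is compact and intersection-closed.

For rule (2), take $T=P\cup\{q\}$. The singletons $\{p_n\}$ belong to $\Gamma[T]$. The empty set does not, although it is both their limit and the intersection of any two of them. So (2) has neither property.

An $\omega$-rule is intersection-closed but not compact, as the sets $\{r_0,\dots,r_n\}$ show.

## 5 Proof of the Elimination Theorem

We begin with necessity. If $\Delta$ consists of finite rules, then $\Delta[I]$ is a closed subset of a compact space, so its projection $\Delta[I]_\sigma$ is closed. If $\Delta$ is a nondisjunctive program, then $\Delta[I]$ is closed under nonempty intersections, and so is its projection. By Proposition 1, these properties pass to $\Gamma[T]$.

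For sufficiency, the obvious plan is to let auxiliary atoms decide which finite clauses hold throughout $\Gamma[T]$. But this condition on $T$ is in general only coanalytic, and finite rules cannot decide all such conditions. We will select enough valid clauses by comparing ranks of trees. This step is a form of the Kunugui–Novikov theorem on Borel sets with open sections (Kechris 1995, Section 28), arranged so that a program can perform the selection.

A *clause* is a finite rule without negation. It is *Horn* if it is nondisjunctive, and *valid in* a family of sets if all members of the family satisfy it.

**Lemma 2.** *Every interpretation outside a closed family $\mathcal K$ violates a clause valid in $\mathcal K$. If $\mathcal K$ is closed under binary intersections, the clause can be chosen Horn.*

*Proof.* Some basic neighborhood of the interpretation misses $\mathcal K$, and its complement is defined by a clause $B^\land\to D^\lor$. Suppose that $D\ne\emptyset$ and that $\mathcal K$ is closed under binary intersections. Then one of the clauses $B^\land\to q$ with $q\in D$ is valid, since otherwise we could intersect counterexamples to them. ∎

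List $\sigma$ as $p_0,p_1,\dots$. For a finite or infinite sequence $u$ of natural numbers, let $H_u$ be the set of atoms $p_j$ for which $u(j)$ is defined and odd. A *tree scheme* assigns to every $T\subseteq\sigma$ a nonempty prefix-closed set $\mathcal T(T)$ of finite sequences, so that membership of a sequence of length $n$ depends only on $T\cap\{p_j:j<n\}$. Branches are always infinite.

**Lemma 3.** *For every analytic set $\mathcal S$ of pairs $(H,T)$ there is a tree scheme $\mathcal T$ such that $(H,T)\in\mathcal S$ iff $H=H_f$ for some branch $f$ of $\mathcal T(T)$. From a $\Sigma^1_1$ definition of $\mathcal S$ we can compute a decision procedure for this scheme.*

*Proof.* Represent $\mathcal S$ as the projection of a closed set of triples $(H,T,g)$. Combine $H$ and $g$ into one sequence $f$, with $f(j)=2g(j)+1$ if $p_j\in H$ and $f(j)=2g(j)$ otherwise. List basic open sets whose union is the complement of the resulting closed set of pairs $(T,f)$. Put a sequence $u$ of length $n$ into $\mathcal T(T)$ unless one of the first $n$ listed sets contains every pair that agrees with $(T,u)$ in the first $n$ places. ∎

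If $\varphi$ is a condition on $T$ that depends on finitely many atoms, then $[\varphi]\to a$ stands for a finite set of rules with head $a$. Their bodies describe, by literals $\neg p$ and $\neg\neg p$, the assignments to these atoms that satisfy $\varphi$.

By Lemma 3, take schemes $Y$ and $N$ for the Borel conditions "$H\in\Gamma[T]$" and "$H\subseteq T$ and $H\notin\Gamma[T]$". For a clause $c$, let $A_c(T)$ consist of the sequences $u\in Y(T)$ such that $u(j)$, where defined, is odd for all $p_j$ in the body of $c$ and even for all $p_j$ in its head. Then $c$ is valid in $\Gamma[T]$ iff $A_c(T)$ has no branch.

Assume the hypothesis of (a) or (b). Let $c_0,c_1,\dots$ list all clauses in case (a), and all Horn clauses in case (b). Allowing repetitions, we arrange that $c_i$ mentions only atoms $p_j$ with $j<i$. Write $A_i$ for $A_{c_i}$.

Define a tree $Z(T)$ as follows. Its nodes of level $n$ are the tuples $(u,u_0,\dots,u_n)$ such that

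- $u\in N(T)$ has length $n$, and each $u_i$ has length $n-i$;
- $u_i\in A_i(T)$ whenever $H_u$ violates $c_i$.

A successor of a node extends each component by one entry and appends an empty component.

The *rank* $|x|$ of a node in a tree is $\infty$ if it lies on a branch. Otherwise it is the least ordinal greater than the ranks of its successors. The rank of a tree is that of its root.

**Lemma 4.** *The tree $Z(T)$ has no branch. A set $H\subseteq T$ belongs to $\Gamma[T]$ iff it satisfies every $c_i$ with $|A_i(T)|\le|Z(T)|$.*

*Proof.* A branch of $Z(T)$ would give a set $H_f\subseteq T$ outside $\Gamma[T]$, together with a branch of $A_i(T)$ for every $c_i$ that $H_f$ violates. None of these clauses would be valid in $\Gamma[T]$, contrary to Lemma 2. Consequently every $c_i$ with $|A_i(T)|\le|Z(T)|$ is valid.

Now let $H\subseteq T$ be outside $\Gamma[T]$, and take a branch $f$ of $N(T)$ with $H_f=H$. Call $i$ *violated* if $H$ violates $c_i$. Suppose that $|A_i(T)|>|Z(T)|$ for all violated $i$. We construct a branch $y_0,y_1,\dots$ of $Z(T)$, where $y_n=(f{\restriction}n,u_0,\dots,u_n)$, such that $|u_i|>|y_n|$ for all violated $i\le n$.

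The root has this property. Given $y_n$, extend each $u_i$ with violated $i$ to a successor in $A_i(T)$ of rank at least $|y_n|$, and extend the other $u_i$ arbitrarily. This gives a successor $y_{n+1}$ of $y_n$. Since $|y_{n+1}|<|y_n|$, the property holds for the extended components. It holds for the new empty component by our supposition. This contradicts the first claim. ∎

*Proof of parts (a) and (b).* Code nodes by natural numbers, with $0$ for the roots. The translation consists of the following rules, for all $i,x,x',y,y'\in\mathbb N$:

$$\begin{aligned}
[x'\text{ is a successor of }x\text{ in }A_i(T)]&\to a(i,x,x'),\\
[y'\text{ is a successor of }y\text{ in }Z(T)]&\to b(y,y'),\\
b(y,y')\land\neg\mathit{gt}(i,x,y')&\to\mathit{lt}(i,x,y),\\
a(i,x,x')\land\neg\mathit{lt}(i,x',y)&\to\mathit{gt}(i,x,y),\\
B_i^\land\land\neg\mathit{gt}(i,0,0)&\to D_i^\lor.
\end{aligned}\tag{6}$$

Here $c_i$ is $B_i^\land\to D_i^\lor$. All rules are finite, and in case (b) they are nondisjunctive.

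In the first four lines, atoms from $\sigma$ occur only under negation. In the last line, auxiliary atoms occur only under negation. Therefore a set $I$ with $I\cap\sigma=T$ is an expansion iff

- $a$ and $b$ describe the two successor relations;
- each atom $\mathit{lt}(\dots)$ or $\mathit{gt}(\dots)$ is in $I$ exactly when the body of one of its rules is true in $I$;
- $T$ satisfies every $c_i$ with $\mathit{gt}(i,0,0)\notin I$.

By Lemma 4 we can use induction on $|y|$, giving rank $0$ to numbers that do not code nodes. It shows that the first two conditions have exactly one solution: $\mathit{lt}(i,x,y)$ holds iff $|x|<|y|$, and $\mathit{gt}(i,x,y)$ holds iff $|x|>|y|$. The last line of (6) thus imposes precisely the clauses in Lemma 4, both on $T$ and on the $\sigma$-parts of members of $\Delta[I]$. This gives (T1) and (T2). ∎

For the remaining parts, associate with a tree scheme $\mathcal T$ new atoms $d(u)$, one for each finite sequence $u$, and the rules

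$$[u\notin\mathcal T(T)]\to d(u),\qquad \bigwedge_k d(uk)\to d(u).\tag{7}$$

We write $\epsilon$ for the empty sequence. Let $E$ be a set of sequences closed under extension. Then:

(∗) The least set that is $T$-closed under (7) and contains $d(v)$ for all $v\in E$ contains $d(u)$ iff no branch of $\mathcal T(T)$ extends $u$ and avoids $E$.

Indeed, the atoms $d(u)$ with this property form such a set. Conversely, if $d(u)$ is missing from such a set, then $u\in\mathcal T(T)\setminus E$ and some $d(uk)$ is missing too. Repeating this step produces a branch.

*Proof of part (c).* For each Horn clause $c$ with empty body and head $D^\lor$, take the rules (7) for $A_c$, with separate atoms $d_c(u)$. Add $p_j\to d_c(u)$ whenever $u(j)$ is even, and add $d_c(\epsilon)\to D^\lor$.

The set $L(H,T)$ grows with $H$. By (∗), it omits $d_c(\epsilon)$ iff some member of $\Gamma[T]$ includes $H$ and is disjoint from $D$. So $H\cup L(H,T)$ is $T$-closed under the whole program iff some member of $\Gamma[T]$ includes $H$ and each atom outside $H$ is omitted by such a member. This says that $H$ is the intersection of a nonempty subfamily of $\Gamma[T]$, that is, $H\in\Gamma[T]$. Apply Lemma 1. ∎

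*Proof of part (d).* Take (7) for $Y$, with atoms $d'(u)$, and add $d'(\epsilon)\to\bot$. By (∗), these rules can be satisfied iff $T\models\Gamma$. Next take (7) for a scheme representing "$H\in\Gamma[T]$ and $H\ne T$", and add

$$p_j\to d(u)\ \ (u(j)\text{ even}),\qquad p_j\lor d(u)\ \ (u(j)\text{ odd}),\qquad d(\epsilon)\land\neg\neg p\to p\ \ (p\in\sigma).$$

By (∗), $d(u)\in L(H,T)$ iff no branch $f$ through $u$ has $H_f=H$. In particular $L(T,T)$ contains all atoms $d(u)$, so that $L(H,T)\subseteq L(T,T)$. The last group of rules holds iff $H=T$ or $d(\epsilon)\notin L(H,T)$. For $T\models\Gamma$ this is equivalent to $H\in\Gamma[T]$. Apply Lemma 1. ∎

## 6 Finite Programs with Variables

A signature is *numeric* if it consists of all atoms formed from finitely many predicate symbols and the numerals $0,s(0),\dots$. A program with variables, whose rules are finite, is identified with the set of its instances over the numerals.

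A theory over a numeric signature is *arithmetical* if the relation $H\in\Gamma[T]$ is defined by a formula of first-order arithmetic with set variables $H,T$. Examples are groundings of first-order sentences over the numerals, and rules such as (1) and (2).

***Theorem on Finite Programs.*** *There is an algorithm that, given an arithmetical definition of a theory $\Gamma$, produces a finite program with variables that is a translation of $\Gamma$ whenever $\Gamma$ is compact. A second algorithm produces a nondisjunctive program of this kind that is a translation whenever $\Gamma$ is compact and intersection-closed.*

The proof uses a standard meta-interpreter.

**Lemma 5.** *From an enumeration procedure for a set $\Pi$ of finite rules over an infinite numeric signature, we can compute a finite program with variables that is a translation of $\Pi$. For nondisjunctive $\Pi$, it can be made nondisjunctive.*

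*Proof.* Number the atoms $e_0,e_1,\dots$, the lists of literals, and the lists of atoms bijectively and computably, with $0$ for the empty lists. Consider these relations:

- $\mathit{code}_p(\mathbf X,N)$: the atom $p(\mathbf X)$ is $e_N$;
- $\mathit{lit}_k(B,N,B')$, for $k=0,1,2$: the list $B$ consists of $\neg^ke_N$ followed by $B'$;
- $\mathit{cons}(D,N,D')$: the list $D$ consists of $e_N$ followed by $D'$;
- $\mathit{rule}(B,D)$: the rule with body $B$ and head $D$ belongs to $\Pi$.

They are recursively enumerable, so a finite definite program with new predicates defines them in its least model (Lloyd 1987). Add the rules

$$\begin{gathered}
\mathit{code}_p(\mathbf X,N)\land p(\mathbf X)\to h(N),\qquad \mathit{code}_p(\mathbf X,N)\land h(N)\to p(\mathbf X),\\
\mathit{body}(0),\qquad \mathit{lit}_k(B,N,B')\land\neg^kh(N)\land\mathit{body}(B')\to\mathit{body}(B),\\
\mathit{cons}(D,N,D')\land h(N)\to\mathit{some}(D),\qquad \mathit{cons}(D,N,D')\land\mathit{some}(D')\to\mathit{some}(D),\\
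\mathit{cons}(D,N,D')\land\mathit{some}(D)\to h(N)\lor\mathit{some}(D'),\qquad \mathit{some}(0)\to\bot,\\
\mathit{rule}(B,D)\land\mathit{body}(B)\to\mathit{some}(D).
\end{gathered}$$

In an expansion $I$ of $T$, the definite program has its least model, because surplus atoms could be removed. Let $J\subseteq I$ be $I$-closed, with nonauxiliary part $H$. Then $h(N)\in J$ iff $e_N\in H$. By induction on lists, $\mathit{some}(D)\in J$ iff $D$ meets $H$. Likewise, $\mathit{body}(B)\in J$ whenever $B$ holds with its atoms evaluated in $H$ and its other literals in $T$. Any further atoms $\mathit{body}(B)$ can be removed.

With these intended values, all rules but the last hold, and the last says that $H$ is $T$-closed under $\Pi$. The intended values grow with $H$. This gives (T1) and (T2).

In the nondisjunctive case, replace the rules containing $\mathit{some}$ by

$$\mathit{rule}(B,D)\land\mathit{cons}(D,N,0)\land\mathit{body}(B)\to h(N),\qquad \mathit{rule}(B,0)\land\mathit{body}(B)\to\bot.$$

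The same argument applies. ∎

*Proof of the Theorem on Finite Programs.* By Lemma 3, decision procedures for $Y$ and $N$ can be computed from the definition of $\Gamma$. The rules (6) can then be enumerated, whether or not $\Gamma$ is compact. Apply Lemma 5 and Proposition 2. ∎

## 7 Gap Theorem

A construct that is added to a language can be used many times. Accordingly, let $\mathcal L(\Gamma)$ be the class of theories that consist of finite nondisjunctive rules and countably many *copies* of $\Gamma$, obtained by renaming its atoms injectively.

***Gap Theorem.*** *Let $\Gamma$ be a theory.*

(a) *If $\Gamma$ is not compact, then every intersection-closed theory has a translation in $\mathcal L(\Gamma)$, and every theory has a translation consisting of finite rules and copies of $\Gamma$.*

(b) *If some $\Gamma[T]$ is not closed under binary intersections, then every compact theory has a translation in $\mathcal L(\Gamma)$.*

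(c) *If both hypotheses hold, then every theory has a translation in $\mathcal L(\Gamma)$.*

Countable unions of compact theories are compact. So, up to translation, adding theories to finite disjunctive rules yields exactly two languages: the compact theories and all theories.

*Example (continued).* Rule (2) satisfies both hypotheses. Its copies, with finite nondisjunctive rules, therefore express every theory.

For the proof, fix $T$ such that $\mathcal S=\Gamma[T]$ is nonempty. A *system* consists of a countable set $X$ of atoms, a set of Horn clauses over $X$, and a collection of disjoint copies of $T$ within $X$. A *solution* is a subset of $X$ that satisfies the clauses and meets each copy of $T$ in the corresponding copy of a member of $\mathcal S$.

Let $B,D\subseteq X$ be disjoint, with $D$ finite and nonempty. The system *realizes* the rule $B^\land\to D^\lor$ if

- every solution satisfies the rule, and
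- every subset of $B\cup D$ that satisfies the rule and does not include $D$ is the restriction of a solution.

**Lemma 6.** *A rule realized by a system has a translation in $\mathcal L(\Gamma)$.*

*Proof.* Take new atoms $m$, $z$, and $x'$ for $x\in X$, and let $X'=\{x':x\in X\}$. For all $p\in B$, $q\in D$, $C\subseteq D$ and $x\in X$, the translation $\Delta$ contains

$$\begin{gathered}
\neg p\to m,\qquad m\to z,\qquad \neg m\land\bigwedge_{r\in D}\neg r\to\bot,\\
C^\land\land\bigwedge_{r\in D\setminus C}\neg r\to z,\qquad z\to x',\\
p\to p',\qquad q'\land\neg q\to z,\qquad q'\land\neg m\land\neg\neg q\to q.
\end{gathered}$$

It also contains the primed Horn clauses of the system, with $z$ in place of every empty head. Finally, for each copy of $T$ it contains a copy of $\Gamma$ in which $T$ is renamed to the primed version of that copy. The other atoms of this copy of $\Gamma$ are new, and each of them is excluded by a rule $r\to\bot$.

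Let $W\subseteq B\cup D$. The second line, with $C=D\cap W$, forces $z$ and all of $X'$ into any model with nonauxiliary part $W$. The atom $m$ is forced if $B\not\subseteq W$, and can be removed otherwise. So the only possible expansion $I$ is $W\cup X'\cup\{z\}$, with $m$ added if $B\not\subseteq W$. Since $T\models\Gamma$, this set is a model iff it satisfies the constraint in the first line, that is, iff $W$ satisfies the given rule. It is then an expansion, because the same rules force its auxiliary atoms in the reduct. This proves (T1).

For (T2), we show that $H\subseteq W$ satisfies the given rule iff it is the nonauxiliary part of some $J\in\Delta[I]$. If $B\not\subseteq W$, every $H$ satisfies the rule, and $J=H\cup(I\setminus W)$ works. So let $B\subseteq W$. Then $m\notin I$ and $D\cap W\neq\emptyset$.

Suppose that $J$ is given. If $z\in J$ then $X'\subseteq J$, and the third line gives $D\cap W\subseteq H$. If $z\notin J$, then $J\cap X'$ is a primed solution. So it omits some $p'$ with $p\in B$ or contains some $q'$ with $q\in D$, and the third line gives $p\notin H$ or $q\in H$. In all cases $H$ satisfies the rule.

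Conversely, let $H$ satisfy the rule. If $D\cap W\subseteq H$, take $J=H\cup(I\setminus W)$. Otherwise extend $H$ to a solution, and let $J$ consist of $H$ and the primed solution. No rule with head $z$ applies, and $J\in\Delta[I]$. ∎

*Proof of the Gap Theorem.* Suppose first that $U,V\in\mathcal S$ and $U\cap V\notin\mathcal S$. We can then express complementation, in the manner of Schaefer (1978). Given an atom $x$, take a new atom $\bar x$ and a new copy of $T$. Use Horn clauses to make the atoms of $U\cap V$ true, those outside $U\cup V$ false, those of $U\setminus V$ equivalent to $x$, and those of $V\setminus U$ equivalent to $\bar x$. Add $x\land\bar x\to\bot$.

These conditions can be met iff exactly one of $x,\bar x$ is true. Every clause becomes Horn when its head atoms are replaced by their complements in the body. So in this case systems can impose arbitrary clauses. In particular they realize the rules $q\to D^\lor$ with $q\notin D\ne\emptyset$.

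Suppose next that $\mathcal S$ is not closed. We show that (3) is realized. Take $K_n\in\mathcal S$ converging to $K\notin\mathcal S$.

If $\mathcal S$ is closed under binary intersections, we can take this sequence to be monotone. Indeed, if all the sets $\bigcap_{j\ge n}K_j$ belong to $\mathcal S$, they form an increasing sequence with limit $K$. If one of them does not, it is the limit of a decreasing sequence of finite intersections, all of which belong to $\mathcal S$.

With $R$ ranging over subsets of $\{r_0,r_1,\dots\}$, taken disjoint from $T$, let

$$\mathcal K=\{K_n\cup R: n\in\mathbb N,\ r_i\notin R\text{ for some }i\le n\}\ \cup\ \{K\cup R: R\text{ arbitrary}\}.$$

This family is closed. The second part is closed, and a convergent sequence from the first part has a subsequence on which $n$ is constant or tends to infinity. In either case its limit is in $\mathcal K$.

If the sequence $K_n$ is monotone, $\mathcal K$ is also closed under binary intersections. For the intersection of two members agrees on $T$ with one of them, and membership in $\mathcal K$ is preserved when $R$ shrinks.

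By Lemma 2, a system can therefore impose membership in $\mathcal K$: by Horn clauses if $\mathcal S$ is closed under binary intersections, and by arbitrary clauses otherwise. Require also that the $T$-part belong to $\mathcal S$, which excludes $K$, and that $q$ be false. The sets $R$ that occur in solutions are exactly those that omit some $r_i$. So the system realizes (3).

By Lemma 1, a rule $\bigwedge_n\ell_n\to D^\lor$ has the translation

$$\ell_n\to r_n\ \ (n\in\mathbb N),\qquad \bigwedge_n r_n\to q,\qquad q\to D^\lor,$$

where $r_n$ and $q$ are new. Similarly, a finite rule with body $F$ has the translation $F\to q$, $q\to D^\lor$. By Lemma 6, the hypothesis of (a) allows us to translate the $\omega$-rules into $\mathcal L(\Gamma)$, and the hypothesis of (b) allows us to translate the disjunctive rules $q\to D^\lor$. All claims now follow from the Elimination Theorem and Proposition 2. ∎

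## 8 Application: Conservative Theories and Definitions

In this section $\sigma$ is countably infinite. A theory over $\sigma\cup\tau$ is *conservative* if it is a translation of the empty theory over $\sigma$. Every $T\subseteq\sigma$ then has a unique expansion. An atom $q\in\tau$ *denotes* the set of all $T$ whose expansion contains $q$. Passing to a translation preserves conservativity and denotations, as we see by adding the atoms of $T$ as facts.

A *definition* for a set $\mathcal Q$ of atoms is a conjunction of formulas $F\land C^\land\to q$, where $q\in\mathcal Q$, $C\subseteq\mathcal Q$, and $F$ contains no atoms from $\mathcal Q$. It is *explicit* if every $C$ is empty. Harrison and Lifschitz (2016) proved that definitions are conservative, and that the expansion adds the least subset of $\mathcal Q$ that satisfies the definition.

To give the converse its best chance, we allow transfinite iteration. An *iterated definition* is a countable well-ordered sequence of countable definitions for disjoint sets of new atoms. Each of them may use the atoms of $\sigma$ and of earlier stages. A set $\mathcal C\subseteq2^\sigma$ is *definable* if, for some iterated definition and some new atom $q$, it consists of those $T$ for which the successive expansions produce $q$. Countability matters here, since an uncountable disjunction can describe any set of interpretations.

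Every Borel set is definable by explicit definitions alone. Indeed, countably many iterated definitions can be concatenated, and one further stage forms a union or a complement.

***Theorem on Conservative Theories.*** *Let $\Gamma$ be a theory, and consider the subsets of $2^\sigma$ denoted by atoms of conservative theories in $\mathcal L(\Gamma)$.*

(a) *If $\Gamma$ is compact, these are exactly the Borel sets. All of them are definable, even by explicit definitions.*

(b) *If $\Gamma$ is not compact, these are exactly the $\mathbf\Delta^1_2$ sets. Some of them are not definable.*

**Lemma 7.** *The $\tau$-stable models of a countable set $\Pi$ of finite rules form a Borel set. This set is arithmetical if $\Pi$ is recursively enumerable and $\tau$ is decidable.*

*Proof.* A model $I$ is $\tau$-stable iff, for each $p\in I\cap\tau$, the set $\Pi^I\cup(I\setminus\tau)\cup\{\neg p\}$ is unsatisfiable. By the compactness theorem for propositional logic, this is witnessed by finitely many rules and the values of finitely many atoms in $I$. ∎

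**Lemma 8.** *For every coanalytic $\mathcal C\subseteq2^\sigma$ there is a program $\mathrm{Test}(\mathcal C)$, consisting of finite nondisjunctive rules and $\omega$-rules, in which atoms from $\sigma$ occur only under negation. Each $T\in\mathcal C$ has exactly one expansion, and no other $T$ has any.*

*Proof.* By Lemma 3, there is a scheme such that $T\in\mathcal C$ iff $\mathcal T(T)$ has no branch. Take (7) and the constraint $\neg d(\epsilon)\to\bot$. An expansion must contain exactly the least set closed under (7). By (∗), that set satisfies the constraint iff $T\in\mathcal C$. ∎

The next lemma is a version of the classical fact that countable iteration of inductive definitions does not exhaust $\mathbf\Delta^1_2$.

**Lemma 9.** *Some $\mathbf\Delta^1_2$ subset of $2^\sigma$ is not definable.*

*Proof.* Each formula $F$ in a countable definition describes a Borel condition on earlier atoms, so it can be named by an atom at additional earlier stages. After padding and renaming, an iterated definition with a designated atom $y_0$ is thus given by a *description*. This consists of a total preorder on atoms $y_0,y_1,\dots$ and a sequence of rules, each with one of these atoms as its head. Bodies are conjunctions of atoms and negated atoms. An atom $y_j$ in a body is no later than the head, and is strictly earlier if negated.

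We do not require descriptions to be well-founded. Code them by subsets of a countably infinite set, which we identify with $\sigma$. They then form a Borel subset of $2^\sigma$.

Let $\mathrm{Res}(T,M)$ say that $T$ is a well-founded description and that $M\subseteq\{y_0,y_1,\dots\}$ is its result on input $T$. The second condition means that, for every class $E$ of the preorder, $M\cap E$ is the least subset of $E$ closed under the rules for $E$, with other atoms evaluated in $T\cup M$. Well-foundedness and leastness are expressed by universal quantifiers over sets, so $\mathrm{Res}$ is coanalytic. Each well-founded description has exactly one result.

Let $\mathcal D$ be the set of all $T$ such that $\mathrm{Res}(T,M)$ holds for some $M$ with $y_0\notin M$. Then $T\notin\mathcal D$ iff $T$ is not a well-founded description, or $\mathrm{Res}(T,M)$ holds for some $M$ with $y_0\in M$. Hence $\mathcal D$ is $\mathbf\Delta^1_2$. If the iterated definition with description $T$ defined $\mathcal D$, we would have $T\in\mathcal D$ iff $T\notin\mathcal D$. ∎

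*Proof of the Theorem on Conservative Theories.* (a) Every theory in $\mathcal L(\Gamma)$ is compact, so it can be replaced by finite rules. By Lemma 7, a denoted set and its complement are both analytic. By Suslin's theorem, the set is Borel.

Conversely, let $F$ be a formula whose models form a given Borel set. The explicit definition $\neg\neg F\to q$ is a compact, intersection-closed theory. Part (b) of the Elimination Theorem translates it into finite nondisjunctive rules.

(b) The expansions for any theory form a coanalytic set, so every denoted set is $\mathbf\Delta^1_2$.

Conversely, let $\mathcal C$ be $\mathbf\Delta^1_2$, and take new atoms $\mathcal Q=\{q,w_0,w_1,\dots\}$. Combining the representations of $\mathcal C$ and its complement gives a coanalytic relation between sets $T\subseteq\sigma$ and $V\subseteq\mathcal Q$. Its domain is $2^\sigma$, and for related pairs, $q\in V$ iff $T\in\mathcal C$. By Kondô's theorem, it includes a total function with coanalytic graph $\mathcal G$.

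View $\mathcal G$ as a subset of $2^{\sigma\cup\mathcal Q}$. Take $\mathrm{Test}(\mathcal G)$ and the choice rules $\neg\neg p\to p$ for $p\in\mathcal Q$. Each $T$ has exactly one expansion, and atoms from $\sigma$ occur only under negation. By Proposition 1, this program is conservative, and $q$ denotes $\mathcal C$. By the Gap Theorem, it has a translation in $\mathcal L(\Gamma)$. Lemma 9 completes the proof. ∎

## 9 Application: Existence of Stable Models

For an arithmetical theory $\Gamma$, let $\Gamma^*$ be the union of the disjoint copies obtained by adding an argument $0,1,\dots$ to all its predicates. The *consistency problem for $\Gamma$* asks, given a finite nondisjunctive program $\Pi$ with variables, whether $\Pi\cup\Gamma^*$ has a stable model.

***Theorem on Consistency.*** *The consistency problem for an arithmetical theory $\Gamma$ is in $\Sigma^1_1$ if $\Gamma$ is compact, and is $\Sigma^1_2$-complete otherwise.*

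In the second case, therefore, no algorithm can replace whole programs by finite programs without $\Gamma$ while preserving even the existence of a stable model.

*Proof.* If $\Gamma$ is compact, apply the Theorem on Finite Programs to $\Gamma^*$, and then Lemma 7. In general stability is a $\Pi^1_1$ condition, so the problem is in $\Sigma^1_2$.

Suppose that $\Gamma$ is not compact. Any $\Sigma^1_2$ set of numbers has the form $\{e:\mathcal C_e\ne\emptyset\}$, where the sets $\mathcal C_e$ of interpretations are uniformly $\Pi^1_1$. The program $\mathrm{Test}(\mathcal C_e)$, with choice rules for its nonauxiliary atoms, is computable from $e$. It has a stable model iff $\mathcal C_e\ne\emptyset$.

Replace its $\omega$-rules as in the proof of the Gap Theorem, using the copies in $\Gamma^*$. Fix every unused copy at $T$ by facts and constraints. This construction depends on the following data $w$: the sets $T$, $K_n$ and $K$, the sets $U,V$ if they are used, and the set of clauses (or Horn clauses) valid in $\mathcal K$.

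Call $w$ *suitable* if it lists these clauses correctly, the sets $K_n\in\Gamma[T]$ converge to $K\notin\Gamma[T]$, and either the sequence is monotone or $U,V\in\Gamma[T]$ and $U\cap V\notin\Gamma[T]$. Suitability is arithmetical, and suitable data exist. With $w$ as an oracle we can enumerate the finite rules $\Pi_e^w$ of the construction. For suitable $w$, the theory $\Pi_e^w\cup\Gamma^*$ has a stable model iff $\mathcal C_e\neq\emptyset$.

It remains to remove the oracle. Represent $w$ by new atoms $w_i$ with choice rules, and let $F$ be the infinitary formula expressing suitability. The theory $\{\neg\neg F\}$ is arithmetical, compact and intersection-closed, so we can add its finite nondisjunctive translation. For each finite oracle computation that enumerates a rule of $\Pi_e^w$, add that rule, with literals $\neg w_i$ and $\neg\neg w_i$ in its body recording the oracle's answers.

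With $\Gamma^*$ added, the resulting set of rules has a stable model iff $\Pi_e^w\cup\Gamma^*$ has one for some suitable $w$. The set is recursively enumerable uniformly in $e$, and Lemma 5 turns it into a finite nondisjunctive program with variables. ∎

## 10 Conclusion

For Borel theories over countable signatures, compactness of reducts determines whether infinite connectives can be traded for auxiliary atoms. A theory that fails this test expresses all theories in the presence of finite disjunctive rules, and it permits conservative extensions that no countable iteration of countable definitions reproduces.

Our translations have infinite groundings, so the results concern expressive power and do not give an implementation technique. We have also left one part of the nondisjunctive case open. When all families $\Gamma[T]$ are closed under binary intersections but some are not closed under infinite ones, the Gap Theorem gives a lower bound on the power of $\mathcal L(\Gamma)$ without determining it.

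## References

Aguado, F., Cabalar, P., Fandinno, J., Pearce, D., Pérez, G., and Vidal, C. 2019. Forgetting auxiliary atoms in forks. *Artificial Intelligence* 275.

Alviano, M. and Faber, W. 2013. The complexity boundary of answer set programming with generalized atoms under the FLP semantics. In *Proceedings of LPNMR*.

Alviano, M., Faber, W., and Gebser, M. 2015. Rewriting recursive aggregates in answer set programming: back to monotonicity. *Theory and Practice of Logic Programming* 15.

Bomanson, J., Janhunen, T., and Niemelä, I. 2020. Applying visible strong equivalence in answer-set program transformations. *ACM Transactions on Computational Logic* 21.

Cabalar, P. and Ferraris, P. 2007. Propositional theories are strongly equivalent to logic programs. *Theory and Practice of Logic Programming* 7.

Eiter, T., Fink, M., Tompits, H., and Woltran, S. 2004. On eliminating disjunctions in stable logic programming. In *Proceedings of KR*.

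Eiter, T. and Gottlob, G. 1997. Expressiveness of stable model semantics for disjunctive logic programs with functions. *Journal of Logic Programming* 33.

Ferraris, P. 2005. Answer sets for propositional theories. In *Proceedings of LPNMR*.

Gebser, M., Harrison, A., Kaminski, R., Lifschitz, V., and Schaub, T. 2015. Abstract Gringo. *Theory and Practice of Logic Programming* 15.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proceedings of ICLP/SLP*.

Harrison, A. and Lifschitz, V. 2016. Stable models for infinitary formulas with extensional atoms. arXiv:1608.01603.

Heuer, J. and Wernhard, C. 2024. Synthesizing strongly equivalent logic programs: Beth definability for answer set programs via Craig interpolation in first-order logic. arXiv:2402.07696.

Kechris, A. 1995. *Classical Descriptive Set Theory*. Springer.

Lifschitz, V., Pearce, D., and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2.

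Lloyd, J. 1987. *Foundations of Logic Programming*, 2nd ed. Springer.

Marek, V., Nerode, A., and Remmel, J. 1994. The stable models of a predicate logic program. *Journal of Logic Programming* 21.

Moschovakis, Y. 2009. *Descriptive Set Theory*, 2nd ed. American Mathematical Society.

Schaefer, T. 1978. The complexity of satisfiability problems. In *Proceedings of STOC*.

Schlipf, J. 1987. Decidability and definability with circumscription. *Annals of Pure and Applied Logic* 35.

Truszczynski, M. 2012. Connecting first-order ASP and the logic FO(ID) through reducts. In *Correct Reasoning*. Springer.
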